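# A Law of the Iterated Logarithm for Progressive Decoupling under Generic Linkages in Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The progressive decoupling algorithm minimizes a convex function over a linkage subspace. Its linear convergence is known to be generic when the function is tilted and shifted. We ask what happens when the function is held fixed and only the subspace is generic. For the proximal method of multipliers, this means that only a coupling matrix is generic.

For every closed proper convex function in finite dimensions and almost every subspace, we show that a primal-dual solution with both components nonzero is unique, and that a residual $r$ entails an error of at most order $r\sqrt{\log(1/r)\log\log\log(1/r)}$. Both algorithms then reach accuracy $e^{-L}$ in $O(L^2\log\log L)$ iterations, even with summable relative errors and summable changes of metric. Neither estimate can be improved. For an explicit convex function on the plane, the exact algorithms with fixed parameters fail to converge linearly for almost every linkage, and their iteration counts are governed by the integral of a squared Brownian motion. Linear convergence to such solutions is generic again if the function is semialgebraic, or under a smoothness or strong convexity condition on one block.

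**Keywords:** *convex optimization, progressive decoupling, proximal method of multipliers, partial inverses, metric subregularity, generic properties, Zygmund class, law of the iterated logarithm.*

## 1 Introduction

Rockafellar [14] derives linear convergence of the proximal method of multipliers (PMM) and of progressive decoupling from metric subregularity at a solution. That property can seldom be checked in advance, so he also shows that it is typical. The problem is embedded in a family by adding a linear term to the objective and translating its argument. If some member of the family has a nonempty bounded solution set, then subregularity holds for almost every member that has a solution [14, Theorems 5.2 and 5.3].

A linkage problem has two ingredients, a function and a subspace, and this argument varies only the function. In many models it is the subspace that is generic. In regression with a random design, for instance, the loss and the regularizer are chosen by the user and the design matrix is random. This paper determines how much regularity a generic subspace provides.

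**Linkage framework.** Let $\varphi$ be a closed proper convex function on $H=\mathbb R^n\times\mathbb R^m$, where $n,m\ge1$. For an $n$-dimensional subspace $S$, the linkage problem is to

$$\text{find }\bar z\in S\text{ and }\bar w\in S^\perp\text{ with }\bar w\in\partial\varphi(\bar z).\tag{1.1}$$

Then $\bar z$ minimizes $\varphi$ over $S$, with multiplier $\bar w$. We call a solution *nontrivial* if $\bar z\ne0$ and $\bar w\ne0$. This is automatic when

$$\inf\nolimits_H\varphi<\min\nolimits_S\varphi<\varphi(0).$$

The residual of a pair $(z,w)$ in the graph of $\partial\varphi$ is

$$\operatorname{res}_S(z,w)=\operatorname{dist}\big((z,w),\,S\times S^\perp\big).$$

"Almost every $S$" refers to the rotation-invariant measure on the $n$-dimensional subspaces.

Almost every $S$ has the form $S_A=\{(x,Ax)\mid x\in\mathbb R^n\}$, and null sets of such subspaces correspond to Lebesgue null sets of $m\times n$ matrices $A$. For $S=S_A$, problem (1.1) is the optimality condition for minimizing

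$$\varphi_A(x,u):=\varphi(x,Ax+u)\quad\text{subject to }u=0 .$$

The associated Lagrangian mapping $T_A$ is maximal monotone and is given by

$$(v,u)\in T_A(x,y)\iff(v,y)\in\partial\varphi_A(x,u)\iff(v-A^{\mathsf T}y,\,y)\in\partial\varphi(x,\,Ax+u).\tag{1.2}$$

Its zero set $Z(A)$, when nonempty, is the product of the primal and dual solution sets. Nontrivial solutions correspond to zeros $(\bar x,\bar y)$ with $\bar x\neq0$ and $\bar y\ne0$. The Fenchel model of minimizing $f(x)+g(Ax)$ is the case $\varphi(x,u)=f(x)+g(u)$.

**Why subspaces differ from tilts.** Genericity under tilts and shifts reflects the almost-everywhere differentiability of monotone mappings [11]. When only $S$ varies, every solution satisfies $\bar z\cdot\bar w=0$, so the solutions are confined to a fixed and usually negligible part of the graph of $\partial\varphi$. For $\varphi(z)=\frac12|z-b|^2$, for example, $\bar z$ always lies on the sphere with diameter $[0,b]$. Almost-everywhere differentiability says nothing about such a set.

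We will see that monotonicity still controls the *direction* of a nontrivial solution as $S$ varies. The existence of the potential $\varphi$ controls its *length*, but only through a bound on second differences of the kind that defines the Zygmund class [20]. The slopes of a Zygmund function at successive scales can behave like a random walk. The usual linear error bound therefore acquires the factor

$$\psi(t)=\sqrt{\log(1/t)\,\log\log\log(1/t)}\qquad(t>0\text{ small}),\tag{1.3}$$

and we show that this factor is exactly the right one.

**Earlier work.** Progressive decoupling [13] extends Spingarn's method of partial inverses [16]. Recent work on its linear convergence assumes a subtransversality condition that is automatic in the polyhedral case [1]. For conic programs, subregularity has been characterized by uniform quadratic growth of augmented Lagrangians [3].

Generic regularity is known for conic programs when all the data vary [12], and for semialgebraic problems under tilts and shifts [5]. The closest results we know with only a generic matrix concern uniqueness, for the lasso [18] and for least squares penalized by a polyhedral norm [15]. Their exceptional set does not depend on the response vector. Ours depends on $\varphi$, but $\varphi$ is arbitrary, and we obtain an error bound as well as uniqueness.

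Two of our techniques are borrowed. Lemma 3.2 applies Minty's change of variables [10] to a relation that is only approximately monotone, as McCann, Pass and Warren did in optimal transport [9]. Lemma 3.4 is a pointwise form of the law of the iterated logarithm for Zygmund functions. That law and its martingale proof come from the work of Makarov [8] and Anderson and Pitt [7]. What we believe to be new is that solutions of convex problems have this Zygmund structure, and that it determines the speed of the algorithms.

**Plan of the paper.** Section 2 states the main results. The upper bounds are proved in Section 3 and their sharpness in Section 4. Section 5 gives conditions that restore linear convergence and shows that our hypotheses cannot simply be dropped.

## 2 Algorithmic setting and statement of the main results

Both algorithms are instances of the variable-metric proximal point algorithm. Let $T$ be maximal monotone on $H$ and have a zero. Take $c_k\ge1$ with $c_k\to c_\infty\le\infty$, and summable $\varepsilon_k\in(0,1)$. Take symmetric positive-definite matrices $D_k$ whose norms $\|p\|_k=(p\cdot D_kp)^{1/2}$ satisfy

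$$\alpha_k^{-1}\|p\|_{k-1}\le\|p\|_k\le\alpha_k\|p\|_{k-1},\qquad\alpha_k\ge1,\qquad\prod\nolimits_k\alpha_k<\infty.\tag{2.1}$$

With $P_k=(I+c_kD_k^{-1}T)^{-1}$, the iterates are required to obey

$$\|p^{k+1}-P_k(p^k)\|_k\le\varepsilon_k\min\{1,\|p^{k+1}-p^k\|_k\}.\tag{2.2}$$

By [14, Theorem 3.1] they converge to a zero $\bar p$. If $|p-\bar p|\le C|e|$ whenever $e\in T(p)$ and $e$ is small, the same theorem gives Q-linear convergence in the limiting norm. Implementable tests that imply (2.2) are provided in [14, Theorem 3.2].

**Algorithm 1: PMM.** Take $T=T_A$ and $p^k=(x^k,y^k)$, with $D_k$ block diagonal. The *plain version* has exact steps, $D_k=I$ and constant $c_k$.

**Algorithm 2: progressive decoupling.** Take for $T$ the partial inverse of $\partial\varphi$, whose graph is described by

$$P_Sw+P_{S^\perp}z\in T(P_Sz+P_{S^\perp}w)\iff w\in\partial\varphi(z).\tag{2.3}$$

Here $c_k=1$, the matrices $D_k$ preserve $S$ and $S^\perp$, and $p^k=z^k+w^k$ with $z^k\in S$ and $w^k\in S^\perp$. The *plain version* has exact steps and $D_k=\gamma P_S+\gamma^{-1}P_{S^\perp}$ for a fixed $\gamma>0$. It reads

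$$\hat w\in\partial\varphi(\hat z),\qquad \hat w+\gamma\hat z=w^k+\gamma z^k,\qquad z^{k+1}=P_S\hat z,\qquad w^{k+1}=P_{S^\perp}\hat w.$$

**Theorem 2.1** (error bound for almost every linkage)**.** *Let $\varphi$ be any closed proper convex function on $H$. For almost every $S$ the following holds. If (1.1) has a nontrivial solution $(\bar z,\bar w)$, then it has no other solution, and there are $C,r_0>0$ such that*

$$|(z,w)-(\bar z,\bar w)|\le C\,r\,\psi(r)\quad\text{whenever }w\in\partial\varphi(z)\text{ and }0<r=\operatorname{res}_S(z,w)\le r_0.\tag{2.4}$$

*Likewise, for almost every $A$, a nontrivial zero $\bar p$ of $T_A$ is its only zero, and $|p-\bar p|\le C|e|\,\psi(|e|)$ whenever $e\in T_A(p)$ is nonzero and small enough.*

**Theorem 2.2** (rate of convergence)**.** *For almost every $A$, respectively $S$, for which a nontrivial solution exists, every sequence generated by Algorithm 1, respectively Algorithm 2, under (2.1) and (2.2) satisfies*

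$$|p^k-\bar p|\le\exp\Big(-c\sqrt{k/\log\log k}\Big)\tag{2.5}$$

*for some $c>0$ and all large $k$. Thus accuracy $e^{-L}$ is reached in $O(L^2\log\log L)$ iterations.*

For a plain version, let $\mathcal N(L)$ be the number of indices $k$ with $\|p^k-\bar p\|_k>e^{-L}$.

**Theorem 2.3** (sharpness)**.**

(a) *There is a closed proper convex function on $\mathbb R^2$ such that, for almost every line $S=S_A$, problem (1.1) has a unique solution, this solution is nontrivial, and (2.4) fails if $\psi$ is replaced by any function that is $o(\psi)$. Moreover, the plain version of either algorithm, started at any point other than the solution, has*

$$0<\limsup_{L\to\infty}\frac{\mathcal N(L)}{L^2\log\log L}<\infty,\qquad 0<\liminf_{L\to\infty}\frac{\mathcal N(L)}{L^2/\log\log L}<\infty.\tag{2.6}$$

*In particular, the convergence is not linear.*

(b) *For all $n,m\ge1$ there is a closed proper convex function on $H$ for which the assertions about (1.1) and (2.4) hold for almost every $S$. For almost every $S$, plain progressive decoupling also satisfies (2.6) from some starting points arbitrarily near the solution.*

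## 3 Derivation of the error bound and the rate

Matrices carry the Frobenius norm. The letters $c$ and $C$ denote positive constants that may change from line to line and may depend on $\varphi$ and on the matrix $A$ under study. We write $a\asymp b$ for $ca\le b\le Ca$.

Let $K_B(x,y)=(B^{\mathsf T}y,-Bx)$. This mapping is skew, and $|K_Bp|\le|B||p|$. By (1.2) we have $T_{A+B}=T_A+K_B$, so

$$p'\in Z(A+B)\iff -K_Bp'\in T_A(p').\tag{3.1}$$

The monotonicity of $T_A$ then yields

$$(K_Bp')\cdot p\ge0\qquad\text{for }p\in Z(A),\ p'\in Z(A+B).\tag{3.2}$$

This inequality involves only the directions of $p$ and $p'$. We also note that

$$\text{if }p=(x,y)\text{ has }x\ne0\text{ and }y\ne0,\text{ then }B\mapsto K_Bp\text{ has range }p^\perp.\tag{3.3}$$

Indeed, $(\xi,\eta)$ is orthogonal to that range exactly when $y\xi^{\mathsf T}=\eta x^{\mathsf T}$, which means $(\xi,\eta)\in\mathbb Rp$.

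**Lemma 3.1** (persistence)**.** *If $Z(A)=\{\bar p\}$ and $\rho>0$, then for all small $B$ the set $Z(A+B)$ is nonempty and lies within distance $\rho$ of $\bar p$.*

**Proof.** Let $U$ be the closed ball of radius $\rho$ around $\bar p$, with normal cone mapping $N_U$. The mapping $T_{A+B}+N_U$ is maximal monotone and has bounded domain, so it has a zero. A zero $q$ on the boundary of $U$ satisfies

$$-K_Bq-\lambda(q-\bar p)\in T_A(q)\quad\text{for some }\lambda\ge0.$$

Monotonicity against $0\in T_A(\bar p)$ gives $\lambda\rho\le|K_Bq|$. If such boundary zeros existed along a sequence $B\to0$, a cluster point would be a second zero of $T_A$. Hence, for small $B$, the convex set $Z(A+B)$ meets the interior of $U$ and misses its boundary. □

Call $A$ *steady* if $Z(A)$ consists of a single nontrivial zero $\bar p$ and

$$\frac{p}{|p|}=\frac{\bar p}{|\bar p|}+O(|B|)\quad\text{uniformly for }p\in Z(A+B),\text{ as }B\to0.\tag{3.4}$$

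**Lemma 3.2** (control of the direction)**.** *Almost every $A$ for which $T_A$ has a nontrivial zero is steady.*

**Proof.** Fix a unit vector $\theta_0$ with both components nonzero, and put $GB=K_B\theta_0$. By (3.3) the adjoint $G^*$ has kernel $\mathbb R\theta_0$. Choose $\sigma\in(0,1]$ with $|G^*q|\ge2\sigma|q|$ for $q\perp\theta_0$, and let $\delta=\sigma/2$. Define

$$\mathcal I=\big\{(A,\theta)\ \big|\ \theta=p/|p|\text{ for some nonzero }p\in Z(A),\ \ |\theta-\theta_0|<\delta\big\}.$$

Take $(A,\theta)$ and $(A',\theta')$ in $\mathcal I$, and write $B=A'-A$ and $q=\theta'-\theta$. Since $q\perp\theta+\theta'$, we have $|q\cdot\theta_0|\le\delta|q|$, and hence $|G^*q|\ge\sigma|q|$. By (3.2) and skewness, $(K_B\theta')\cdot q\le0$, so $(GB)\cdot q\le\delta|B||q|$. Therefore

$$|B-G^*q|^2\ge|B|^2+\sigma^2|q|^2-\sigma|B||q|\ge\tfrac12\big(|B|^2+\sigma^2|q|^2\big).$$

Thus $\Phi(A,\theta)=A-G^*\theta$ is one-to-one on $\mathcal I$, and its inverse is Lipschitz on the $\sigma$-compact set $\mathcal D=\Phi(\mathcal I)$. Extend this inverse to a Lipschitz mapping $(\mathcal A,\Theta)$ on all of $\mathbb R^{m\times n}$.

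Call $\zeta\in\mathcal D$ good if it is a density point of $\mathcal D$ at which $\mathcal A$ has an invertible derivative. The density theorem, Rademacher's theorem and the area formula show that $\mathcal A$ carries the other points of $\mathcal D$ into a null set. Countably many caps $|\theta-\theta_0|<\delta$ cover the unit vectors with both components nonzero. Discard the corresponding null sets of matrices.

Let $A$ be a remaining matrix with a nontrivial zero $\bar p$. Choose a cap containing $\bar\theta=\bar p/|\bar p|$. Then $\zeta=\Phi(A,\bar\theta)$ is good. Let $\Lambda$ be the derivative of $\mathcal A$ there. For any $B$, density provides points $\zeta+t\Lambda^{-1}B+o(t)$ in $\mathcal D$ as $t\downarrow0$. They yield pairs $(A_t,\theta_t)\in\mathcal I$ with

$$A_t=A+tB+o(t),\qquad\theta_t\to\bar\theta.$$

For any $p\in Z(A)$, (3.2) gives $(K_{A_t-A}\theta_t)\cdot p\ge0$. Dividing by $t$ and passing to the limit, we get $(K_B\bar\theta)\cdot p\ge0$ for all $B$. So $Z(A)\subset\mathbb R\bar p$ by (3.3). If $\lambda\bar p\in Z(A)$, the product structure puts $(\lambda\bar x,\bar y)$ in $Z(A)$, which forces $\lambda=1$. Hence $Z(A)=\{\bar p\}$.

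Finally, let $p\in Z(A+B)$ and $\theta=p/|p|$, with $B\to0$. By Lemma 3.1, $(A+B,\theta)$ eventually lies in $\mathcal I$, and $\zeta'=\Phi(A+B,\theta)$ tends to $\zeta$. From $B=\Lambda(\zeta'-\zeta)+o(|\zeta'-\zeta|)$ we get $|\zeta'-\zeta|=O(|B|)$. Since $\Theta$ is Lipschitz, (3.4) follows. □

The next step uses the potential $\varphi$. Fix $\bar p=(\bar x,\bar y)\in Z(A)$. To a graph point $(v,u)\in T_A(x,y)$ attach the quantities

$$(\xi,\eta)=(x-\bar x,\,y-\bar y),\qquad d=|(\xi,\eta)|,\qquad r=|(v,u)|,\qquad h=v\cdot\xi+u\cdot\eta.$$

They satisfy $0\le h\le rd$. The corresponding point of the graph of $\partial\varphi$ is $z=(x,Ax+u)$, $w=(v-A^{\mathsf T}y,y)$. This linear change of variables is invertible and carries $\{v=0,\,u=0\}$ onto $S_A\times S_A^\perp$. Hence

$$\operatorname{res}_{S_A}(z,w)\asymp r,\qquad|(z,w)-(\bar z,\bar w)|\asymp d+r,\qquad(z-\bar z)\cdot(w-\bar w)=h.\tag{3.5}$$

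Any two graph points of $T_A$, labeled 1 and 2, satisfy the cyclic monotonicity inequality

$$v_1\cdot\xi_2+\eta_1\cdot u_2\le h_1+h_2.\tag{3.6}$$

To verify it, let $\tilde\varphi(\xi,u)=\varphi_A(\bar x+\xi,u)-\varphi_A(\bar x,0)-\bar y\cdot u$. Both $\tilde\varphi$ and $\tilde\varphi^*$ are nonnegative, and $h_i=\tilde\varphi(\xi_i,u_i)+\tilde\varphi^*(v_i,\eta_i)$. Fenchel's inequality bounds the left side of (3.6) by $\tilde\varphi^*(v_1,\eta_1)+\tilde\varphi(\xi_2,u_2)$.

Define $F(A)=1/\operatorname{dist}(0,Z(A))$ when that distance is positive and finite, and $F(A)=0$ otherwise. The distance is lower semicontinuous in $A$, so $F$ is a Borel function. For steady $A$, put

$$\omega(t)=\sup\{\,|p-\bar p|\ \mid\ p\in Z(A+B),\ |B|\le t\,\}.$$

We call $A$ a *Zygmund point* of a function $F$ if there is a constant $C$ such that, for every small $t>0$, some affine function $L_t$ satisfies $|F(A+B)-L_t(B)|\le Ct$ for all $|B|\le t$.

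**Lemma 3.3** (control of the length)**.** *Let $A$ be steady.*

(a) *The matrix $A$ is a Zygmund point of $F$, and for small $t$,*

$$\omega(t)\le C\Big(t+\sup_{|B|\le t}|F(A+B)-F(A)|\Big).$$

(b) *Every graph point of $T_A$ with small $r$ has $d\le\omega(Cr)+Cr$.*

**Proof.** Let $p_i=(x_i,y_i)\in Z(A+B_i)$ with $|B_i|\le t$. By (3.1) it gives a graph point of $T_A$ with $v_i=-B_i^{\mathsf T}y_i$ and $u_i=B_ix_i$. Put $\lambda_i=|p_i|/|\bar p|$, which tends to 1 as $t\to0$. Steadiness and skewness give

$$p_i=\lambda_i\bar p+O(t),\qquad h_i=(K_{B_i}p_i)\cdot\bar p=O(t^2).\tag{3.7}$$

(a) Write $s_i=\bar y\cdot B_i\bar x$. For two such points, (3.6) becomes

$$-\lambda_1(\lambda_2-1)s_1+(\lambda_1-1)\lambda_2s_2\le Ct^2.$$

Divide by $\lambda_1\lambda_2$, and then interchange the two points. In terms of $g_i=1-1/\lambda_i$, the result is

$$|g_1s_2-g_2s_1|\le Ct^2.$$

Fix $B_2=t\,\bar y\bar x^{\mathsf T}/(|\bar x||\bar y|)$ and some $p_2\in Z(A+B_2)$. Then $s_2=t|\bar x||\bar y|$, and we obtain

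$$1-\frac{|\bar p|}{|p_1|}=\frac{g_2}{s_2}\;\bar y\cdot B_1\bar x+O(t)\qquad\text{for all }|B_1|\le t\text{ and }p_1\in Z(A+B_1).$$

The main term on the right is linear in $B_1$. Taking $p_1$ of least norm shows that $A$ is a Zygmund point of $F$. The same formula shows that $1/|p_1|=F(A+B_1)+O(t)$ for every choice of $p_1$. Together with (3.7), this gives the bound on $\omega$.

(b) Take any graph point. If $\xi\ne0$, use it as point 2 in (3.6), and let point 1 come from $B_1=-t\,\bar y\xi^{\mathsf T}/(|\bar y||\xi|)$. Then $v_1\cdot\xi\ge\frac12t|\bar y||\xi|$ for small $t$.

If $\eta\neq0$, use the given point as point 1, and let point 2 come from $B_2=t\,\eta\bar x^{\mathsf T}/(|\eta||\bar x|)$. Then $\eta\cdot u_2\ge\frac12t|\bar x||\eta|$. In view of (3.7),

$$t|\xi|\le C\big(\omega(t)|u|+t^2+h\big),\qquad t|\eta|\le C\big(\omega(t)|v|+t^2+h\big).\tag{3.8}$$

Hence $td\le C_1(\omega(t)r+t^2+rd)$. The choice $t=2C_1r$ gives $d\le\omega(2C_1r)+4C_1^2r$. □

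**Lemma 3.4** (iterated logarithm at Zygmund points)**.** *Let $F$ be any real-valued Borel function on a Euclidean space. At almost every Zygmund point $A$ of $F$,*

$$\sup_{|B|\le t}|F(A+B)-F(A)|=O\big(t\,\psi(t)\big)\quad\text{as }t\downarrow0.$$

**Proof.** Fix a coordinate $i$. Consider the segment through $A$, parallel to the $i$th axis, on which the $i$th coordinate runs over the dyadic interval of length $2^{-j}$ containing $A_i$. Let $Y_j(A)$ be the difference quotient of $F$ between the endpoints of this segment.

On each such segment of length 1, the sequence $Y_j$ is a dyadic martingale. The quantity $|Y_{j+1}-Y_j|$ is constant on the dyadic intervals of length $2^{-j}$. For each positive integer $b$, therefore,

$$Y_j^b=\sum_{k<j}(Y_{k+1}-Y_k)\,\mathbf 1\{|Y_{k+1}-Y_k|\le b\}$$

is a martingale with increments bounded by $b$. The maximal Azuma–Hoeffding inequality gives

$$\operatorname{Prob}\Big\{\max_{j\le2^k}|Y_j^b|>2b\sqrt{2^k\log k}\Big\}\le2k^{-2}.$$

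By the Borel–Cantelli lemma and Fubini's theorem, almost every $A$ has $Y_j^b(A)=O(\sqrt{j\log\log j})$ for all $b$ and all coordinates.

Suppose such an $A$ is a Zygmund point, and take $t=2^{-j}$ small. Both $Y_j(A)$ and $Y_{j+1}(A)$ are within $4C$ of the $i$th partial derivative of $L_t$. So the increments at $A$ are bounded, and for some $b$ we have $Y_j(A)=Y_0(A)+Y_j^b(A)$ for all $j$. It follows that

$$|\nabla L_t|=O\big(\sqrt{j\log\log j}\big)=O(\psi(t)).$$

Since $|F(A+B)-F(A)|\le t|\nabla L_t|+2Ct$ for $|B|\le t$, the claim holds for dyadic $t$, and hence for all small $t$. □

**Proof of Theorem 2.1.** Discard the null sets of Lemmas 3.2 and 3.4. A remaining $A$ with a nontrivial zero is steady, so that zero is unique. Lemmas 3.3(a) and 3.4 give $\omega(t)=O(t\psi(t))$, and Lemma 3.3(b) then gives $d=O(r\psi(r))$. This is the assertion about $T_A$, and (3.5) converts it into (2.4). □

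**Proof of Theorem 2.2.** By Theorem 2.1 and (2.3), the mapping $T$ in either algorithm has a unique zero $\bar p$, and $|p-\bar p|\le C|e|\psi(|e|)$ for small nonzero $e\in T(p)$. We know that $E_k=\|p^k-\bar p\|_k$ tends to 0. If $E_k$ ever vanishes, (2.2) keeps it at zero, so assume it does not.

Put $q^k=P_k(p^k)$ and $\Delta_k=\|p^k-q^k\|_k$. Then $c_k^{-1}D_k(p^k-q^k)\in T(q^k)$. Monotonicity and the error bound give, for large $k$,

$$\|q^k-\bar p\|_k^2\le E_k^2-\Delta_k^2,\qquad E_k\le\Delta_k+\|q^k-\bar p\|_k\le C\Delta_k\psi(\Delta_k).$$

The second inequality forces $\Delta_k\ge E_k^2$ eventually. Then $\psi(\Delta_k)\le\psi(E_k^2)\le2\psi(E_k)$, and so $\Delta_k\ge cE_k/\psi(E_k)$.

By (2.2), $\|p^{k+1}-q^k\|_k\le2\varepsilon_kE_k$ for large $k$. With $\ell_k=\log(1/E_k)$ and the summable sequence $\delta_k=\log\alpha_{k+1}+4\varepsilon_k$, we arrive at

$$\ell_{k+1}\ge\ell_k+\frac{c}{\ell_k\log\log\ell_k}-\delta_k .$$

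Choose $k_0$ large enough that this holds from $k_0$ on and $\sum_{k\ge k_0}\delta_k\le1$. Then $\ell_j\le\ell_k+1$ for $k_0\le j\le k$. Summing over $j$ gives

$$(\ell_k+1)^2\log\log(\ell_k+1)\ge c\,(k-k_0),$$

which implies (2.5). □

## 4 A function that attains the bounds

We prescribe a solution for every nonvertical line in the plane and then construct a convex function with those solutions. Let $\kappa=1/16$ and

$$W(s)=\sum_{i\ge0}2^{-i}\sin(2^is),\qquad X_j(s)=\sum_{0\le i<j}\cos(2^is).$$

Thus $W$ is a Weierstrass function, and $X_j$ is the derivative of its $j$th partial sum. Set

$$x(s)=e^{\kappa W(s)-s},\qquad y(s)=e^{\kappa W(s)+s},\qquad V(s)=\int_0^se^{2\kappa W(\tau)}\,d\tau,$$

and define

$$\varphi(z_1,z_2)=\sup_{s\in\mathbb R}\big\{V(s)+y(s)(z_2-sz_1)\big\}.\tag{4.1}$$

Here $n=m=1$, and the matrix $A$ is a slope $s$.

**Lemma 4.1** (the prescribed solutions)**.** *The function (4.1) is closed, proper and convex, and $(x(s),y(s))\in Z(s)$ for every $s$.*

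**Proof.** It suffices to show that

$$V(s')-V(s)\ge y(s)\,x(s')\,(s'-s)\quad\text{for all }s,s'.\tag{4.2}$$

Indeed, the supremum at the point $x(s')(1,s')$ is then attained at $s=s'$, and $y(s')(-s',1)$ is a subgradient there.

Let $t=|s'-s|>0$, and let $\operatorname{av}$ denote the average over the interval between $s$ and $s'$. Put $f(\tau)=\kappa\,(2W(\tau)-W(s)-W(s'))$. Inequality (4.2) says that $(s'-s)(\operatorname{av}e^f-e^{s-s'})\ge0$, so it follows from

$$e^{-t}\le\operatorname{av}e^f\le e^t.\tag{4.3}$$

The average of the $i$th term of $W$ differs from the mean of its endpoint values by at most $\min\{2^it^2/12,\ 2^{1-i}\}$. Splitting the sum at $2^i=4/t$ bounds the total by $2t$. Hence $|\operatorname{av}f|\le4\kappa t$.

The oscillation of $W$ on the interval is at most

$$\sum_i\min\{t,2^{1-i}\}\le\sqrt{2t}\,\sum_i2^{-i/2}\le5\sqrt t.$$

Hence $f^2\le100\kappa^2t$ there. Also $|f|\le\frac12$, so $e^f\le1+f+f^2$. Since $4\kappa+100\kappa^2<1$, this gives the upper bound in (4.3). Jensen's inequality gives the lower bound. □

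Fix $s$, take $\bar p=(x(s),y(s))$, and use the notation $\xi,\eta,d,r,h$ of Section 3. Write $X_j=X_j(s)$ and $j(t)=\lfloor\log_2(1/t)\rfloor$. The next lemma shows that at scale $r$ the inverse of $T_s$ is, up to $O(r)$, a quarter turn multiplied by $\kappa X_{j(r)}$.

**Lemma 4.2** (local form of the inverse mapping)**.** *Every graph point of $T_s$ satisfies*

$$\big|(\xi,\eta)-\kappa X_{j(t)}\,(u,-v)\big|\le C\,(t+r+h/t)\quad\text{for all }t\in(0,1].\tag{4.4}$$

*For small $r>0$ it follows that*

$$h\le Cr^2,\qquad d+r\asymp\big(1+|X_{j(r)}|\big)\,r.\tag{4.5}$$

**Proof.** Let $\tau=\pm t$ and $j=j(t)$. Apply Taylor's formula to the terms of $W$ with $i<j$, and bound the others by their size. This gives $W(s+\tau)-W(s)=\tau X_j+O(t)$. The square of this increment is at most $25t$. So $x'=x(s+\tau)$ and $y'=y(s+\tau)$ satisfy

$$1-\bar x/x'=\kappa\tau X_j+O(t),\qquad1-\bar y/y'=\kappa\tau X_j+O(t).$$

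By (3.1), $(-\tau y',\tau x')\in T_s(x',y')$. The value of $h$ at this graph point is

$$\tau(y'\bar x-x'\bar y)=\tau\,e^{\kappa W(s)+\kappa W(s+\tau)}(e^\tau-e^{-\tau})=O(t^2).$$

Apply (3.6) to this point and the given one, in both orders:

$$-\tau y'\xi+(y'-\bar y)u\le h+Ct^2,\qquad(x'-\bar x)v+\tau x'\eta\le h+Ct^2.$$

Dividing by $ty'$ and $tx'$ respectively, and using both signs of $\tau$, we get (4.4).

Since $(v,u)$ is orthogonal to $(u,-v)$, (4.4) implies $h\le C_2r(t+r+h/t)$. The choice $t=2C_2r$ gives $h\le Cr^2$. Then (4.4) with $t=r$ gives the second part of (4.5). □

**Lemma 4.3** (iteration count)**.** *Suppose that $Z(s)=\{\bar p\}$ and that the sequence $X_j$ is unbounded. Let $\Sigma_J=\sum_{j<J}X_j^2$. For either plain algorithm with $p^0\ne\bar p$, there are $c,C>0$ such that*

$$c\,\Sigma_J-CJ\le\mathcal N(J\log2)\le C\,\Sigma_J+CJ\quad\text{for all }J\ge1.\tag{4.6}$$

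**Proof.** Let $D$ be the fixed metric and $E_k=\|p^k-\bar p\|_k$, so that $E_k$ decreases to 0. The step from $p^k$ produces $e=c_k^{-1}D(p^k-p^{k+1})\in T(p^{k+1})$, and

$$E_k^2=E_{k+1}^2+2c_k\,e\cdot(p^{k+1}-\bar p)+c_k^2\,e\cdot D^{-1}e.$$

This step determines a graph point of $T_s$, directly in Algorithm 1 and through $(\hat z,\hat w)$ in Algorithm 2. By (2.3) and (3.5), in both cases $|e|\asymp r$ and $e\cdot(p^{k+1}-\bar p)=h$, and

$$E_k^2-E_{k+1}^2\asymp r^2+h,\qquad h\le CrE_{k+1},\qquad d+r\asymp E_{k+1}+r\asymp E_k.\tag{4.7}$$

Inserting (4.7) into (4.4) shows that

$$|X_{j(t)}|\,r\le C_3(t+r)\quad\text{for all }t\in(0,1]\text{ with }t\ge E_{k+1}.\tag{4.8}$$

If $E_{k+1}=0<E_k$, then $r>0$, and (4.8) would make $X_j$ bounded. So every $E_k$ is positive. From now on $k$ is large enough for (4.5) to apply. Thus $E_k^2-E_{k+1}^2\asymp r^2$.

For the upper bound, put $Q=E_k/r$, so that $Q\ge c$. Since $|X_{j+1}-X_j|\le1$, (4.5) and (4.7) give

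$$Q\le C\big(1+|X_{j(r)}|\big)\le C\big(2+|X_{j(E_k)}|+|\log_2Q|\big).$$

Hence $Q\le C(1+|X_{j(E_k)}|)$. A step with $j(E_k)=j$ therefore multiplies $E_k^2$ by at most $1-c/(1+X_j^2)$. There can be only $C(1+X_j^2)$ such steps. Summing over $j<J$ gives the upper bound in (4.6).

For the lower bound, let $t\in[E_{k+1},E_k]$ and $j=j(t)$. If $|X_j|\ge2C_3$, then (4.8) gives $r\le2C_3E_k/|X_j|$, and so $E_k^2-E_{k+1}^2\le CE_k^2/X_j^2$. Thus, for a sufficiently large constant $K$,

$$|X_j|\ge K\quad\Longrightarrow\quad\log_2(E_k/E_{k+1})\le C/X_j^2.$$

Define $\chi(\ell)=X_{\lfloor\ell\rfloor}^2$ when this is at least $K^2$, and $\chi(\ell)=0$ otherwise. We have shown that the integral of $\chi$ from $\log_2(1/E_k)$ to $\log_2(1/E_{k+1})$ is at most $C$. Summing over the steps gives

$$\Sigma_J-K^2J\le\int_0^J\chi\le C\,\mathcal N(J\log2)+C.\qquad\square$$

**Proof of Theorem 2.3.** (a) For almost every $s$, the solution in Lemma 4.1 is unique by Theorem 2.1. Since $X_j(s)$ is periodic, we may regard $s$ as uniformly distributed on $[0,2\pi]$.

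We use the invariance principle for lacunary series [6, Chapter 3]. It says that the sequence $X_j$ can be realized, with its distribution unchanged, together with a standard Brownian motion $\beta$ so that almost surely

$$\sqrt2\,X_j=\beta(j)+O(j^{1/2-\lambda})\quad\text{for some }\lambda>0.$$

Consequently $\limsup_j|X_j|/\sqrt{j\log\log j}=1$, and

$$2\,\Sigma_J=\int_0^J\beta^2+O(J^{2-\lambda'})\quad\text{for some }\lambda'>0.$$

The laws of Strassen [17] and of Donsker and Varadhan [4] state that almost surely

$$\limsup_{J\to\infty}\frac{\int_0^J\beta^2}{J^2\log\log J}=\frac8{\pi^2},\qquad\liminf_{J\to\infty}\frac{\int_0^J\beta^2}{J^2/\log\log J}=\frac18.$$

With Lemma 4.3 and the monotonicity of $\mathcal N$, these give (2.6) for almost every $s$.

The solution for the slope $s+2^{-j}$ is a graph point of $T_s$ with $r\asymp2^{-j}$. By (4.5) it has $(d+r)/r\asymp1+|X_j|$, which is at least $c\,\psi(r)$ for infinitely many $j$. By (3.5), $\psi$ cannot be replaced in (2.4) by a function that is $o(\psi)$.

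(b) Write the points of $H$ as $z=(z_1,z')$ with $z_1\in\mathbb R$, and put $\hat\varphi(z)=\varphi(z_1,|z'|)$. Since $y(s)>0$ in (4.1), this function is closed, proper and convex.

For almost every $S$, the vectors $a=P_Se_1$ and $b=P_{S^\perp}e_1$ are nonzero. They span a plane $\Pi$ that contains $e_1$ and is invariant under both projections. Complete $e_1$ to an orthonormal basis $e_1,e_2$ of $\Pi$ in which the line $S\cap\Pi$ has slope $s=|b|/|a|>0$. The distribution of $s$ is absolutely continuous, because $|a|^2$ has a beta distribution.

We have $\hat\varphi(z)\ge\varphi(z\cdot e_1,z\cdot e_2)$ on $H$, with equality on the half-plane of $\Pi$ where $z\cdot e_2\ge0$. Every graph point of $\partial\varphi$ over that half-plane is therefore a graph point of $\partial\hat\varphi$, with the same residual.

The planar solution has $\bar z\cdot e_2=s\,x(s)>0$. So it also solves the problem in $H$, and it is the only solution for almost every $S$ by Theorem 2.1. The nearby graph points used in (a) carry over to $H$. So do all planar runs of plain progressive decoupling that start close enough to the solution, since by (4.7) their graph points stay close to it. This proves (b). □

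## 5 Conditions that restore linear convergence

By Lemma 3.3(b), the factor $\psi$ disappears whenever $\omega(t)=O(t)$. At a steady matrix this is a condition on a single scalar, the length of the solution. Modest assumptions are enough to secure it.

**Theorem 5.1** (generic linear convergence)**.** *For almost every $S=S_A$, a nontrivial solution $(\bar z,\bar w)$ satisfies (2.4) with $\psi$ replaced by 1, and Algorithms 1 and 2 converge Q-linearly under (2.1) and (2.2), in each of the following cases.*

(a) *The function $\varphi$ is semialgebraic or, more generally, definable in an o-minimal expansion of the real field.*

(b) *For some orthogonal decomposition $H=H_1\times H_2$ we have $\varphi(z)=\varphi_1(z_1)+\varphi_2(z_2)$, and one of the following holds:*

- *$\bar z_1\ne0$ and $\varphi_1$ is strongly convex near $\bar z_1$;*
- *$\bar w_1\ne0$ and $\varphi_1$ has a Lipschitz gradient near $\bar z_1$.*

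**Proof.** We may take $A$ steady. It suffices to prove $\omega(t)=O(t)$, since Lemma 3.3(b), (3.5) and [14, Theorem 3.1] then give the conclusions.

In case (a), the function $F$ is definable and hence differentiable almost everywhere [19, Chapter 7]. Lemma 3.3(a) gives the required bound.

In case (b), let $(z,w)$ solve the linkage problem for $A+B$, where $|B|\le t$. By (3.5) and (3.7), there is a scalar $\lambda$ near 1 with

$$(z,w)=\lambda(\bar z,\bar w)+O(t),\qquad(z-\bar z)\cdot(w-\bar w)=O(t^2).$$

Both blocks are monotone, so $(z_1-\bar z_1)\cdot(w_1-\bar w_1)=O(t^2)$. Strong convexity bounds this product below by $c|z_1-\bar z_1|^2$. A Lipschitz gradient bounds it below by $c|w_1-\bar w_1|^2$, through local cocoercivity. The assumption $\bar z_1\ne0$, respectively $\bar w_1\ne0$, then gives $\lambda=1+O(t)$. Thus $\omega(t)=O(t)$. □

For example, let $f$ be any closed proper convex regularizer, and let $g$ be a finite convex loss with locally Lipschitz gradient. For almost every design matrix $A$, a minimizer $\bar x\ne0$ of $f(x)+g(Ax)$ with $\nabla g(A\bar x)\ne0$ is unique, and both algorithms converge Q-linearly.

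The augmented Lagrangian method without a proximal term is known to need less regularity than the PMM [2]. In our setting it needs no further assumption on $\varphi$ at all.

**Theorem 5.2** (omitting the proximal term)**.** *Let $\varphi$ be any closed proper convex function, and let $\gamma>0$. For almost every $A$ with a nontrivial solution, the exact iterations*

$$(x^{k+1},u^{k+1})\in\operatorname*{argmin}_{x,u}\Big\{\varphi_A(x,u)-y^k\cdot u+\frac\gamma2|u|^2\Big\},\qquad y^{k+1}=y^k-\gamma u^{k+1}$$

*are well defined, and $y^k$ converges Q-linearly to $\bar y$.*

**Proof.** Take $A$ steady. A recession direction of the subproblem must have $u$-component zero. It is then a recession direction of $\varphi_A(\cdot,0)$, which has a unique minimizer. So there is no nonzero such direction, and the minimum is attained.

Optimality gives $(0,u^{k+1})\in T_A(x^{k+1},y^{k+1})$. Monotonicity then gives

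$$|y^k-\bar y|^2\ge|y^{k+1}-\bar y|^2+\gamma^2|u^{k+1}|^2,$$

and in particular $u^k\to0$.

In the second inequality of (3.8) we now have $v=0$ and $h\le|u||\eta|$. Choosing $t=2C|u|$ yields $|y^{k+1}-\bar y|\le4C^2|u^{k+1}|$ for large $k$. The two inequalities together give Q-linear convergence. □

For the function (4.1), then, the multipliers converge linearly for almost every linkage when the proximal term is omitted. When it is included, the primal-dual iterates obey (2.6).

We close with two examples that mark the scope of Theorem 2.1.

*Nontriviality is needed.* For $\varphi(z)=(z_1-1)^4$ on $\mathbb R^2$, the line of slope $s$ has the unique solution $\bar z=(1,s)$, $\bar w=0$. The graph point over $(1+t)\bar z$ has error at least $|t|$ and residual at most $4|t|^3$. Thus (2.4) fails for every $s$.

*Monotonicity alone is not enough.* Replace $\partial\varphi$ by the maximal monotone polynomial mapping

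$$M(z)=\big((z_1-1)^3-z_2,\ z_1\big).$$

The line of slope $s$ has the unique solution $\bar z=(1,s)$, $\bar w=(-s,1)$, which is nontrivial. The graph point over $(1+t)\bar z$ has error at least $|t|$ and residual at most $|t|^3$, so (2.4) again fails for every $s$. Genericity under tilts and shifts treats subgradient mappings and general monotone mappings alike [14, Theorem 5.3], whereas genericity of the linkage distinguishes them.
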